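\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\def\ave{{\rm ave}}
\let\hat\widehat

\begin{document}

\title{A short proof that correlation-sharing keeps up with its oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic comparison, due to Tibshirani and
Wasserman, between the correlation-shared statistic and an oracle that knows
the true correlations. Raising the oracle's threshold slightly produces a
sample neighborhood that lies inside the oracle's neighborhood. The resulting
loss is at most the fraction of genes dropped times the range of their
neighborhood's scores. This one inequality handles both step and continuous
correlation profiles, with any cap on the neighborhood size. We also give
examples showing how the original assumptions have to be read.
\end{abstract}

\section{Introduction}

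We study a method for testing many correlated genes at once. Tibshirani and
Wasserman (2006), called TW below, replace the score $T_i$ of a gene by $U_i$,
the largest average score over its sample correlation neighborhoods. Lai (2008)
and Zuber and Strimmer (2009) proposed other ways to combine scores with
correlations, and the latter paper compares the three methods by simulation.

The main theoretical result of TW is in their Section 6.2, where it is not given
a theorem number. It compares $U_i$ with the oracle statistic $\kappa_i$ built
from the true correlations. For a non-null gene, $U_i\ge\kappa_i$ eventually if
the correlation profile is a step function, and $U_i\ge\kappa_i-o(1)$ if the
profile is continuous and strictly decreasing. For a null gene,
$U_i=\kappa_i=T_i$ eventually. We know of no other proof of this result.

TW treat the two profiles by separate arguments. In the continuous case they
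find the limit of the oracle by Riemann sums, and assume that the limit is
attained at a neighborhood of positive relative size. They then compare the
sizes of the true and sample neighborhoods at that threshold, and discard two
sums over misclassified genes. Their probabilistic input is Lemma 1 of Kalisch
and B\"uhlmann (2005), which rests on Hotelling's (1953) analysis of the exact
density of the sample correlation. That lemma needs correlations bounded away
from $\pm1$, a condition that the continuous profile violates.

Our idea is to use a slightly higher threshold than the oracle does. The sample
neighborhood can then omit genes but cannot add any. To illustrate, suppose that
the oracle averages $r$ of the $m$ genes, that we omit $h$ of them, and that
consecutive scores differ by at most $1/m$. The average moves by at most
$$\frac hr\cdot\frac rm=\frac hm .$$
The size $r$ cancels. So we need neither the limit of the oracle nor any
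information about where its maximum lies. For a step profile we can arrange
that $h=0$.

The tools are standard. Our Lemma 1 is the usual polarization argument for
Gaussian covariances, as in Lemma A.3 of Bickel and Levina (2008), and we prove
it in full. Nesting an estimated level set between two true ones is a familiar
device, and TW use it for step profiles. We also use the textbook bound
$\omega(\lambda s)\le(1+\lambda)\omega(s)$ for a modulus of continuity. The
contribution here is the product bound of Lemma 2 and the cancellation above.

Section 2 sets up the statistic, and Section 3 contains the entire proof.
Section 4, which the proof does not use, justifies our reading of three points
that TW leave informal.

\section{Correlation sharing}

We use the one-sample, one-sided model of TW. For each $m$, the $m\times n$
matrix $X$ has independent, identically distributed Gaussian columns, with
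$X_{ik}\sim N(\beta_i,\sigma^2)$ and $\sigma>0$ fixed. Gene $i$ is null if
$\beta_i=0$ and non-null if $\beta_i>0$. Nothing is assumed about the joint law
of the matrices for different $m$.

Let $T_i$ be the mean of row $i$, and let $\rho(i,j)$ and $\hat\rho(i,j)$ be the
true and sample (Pearson) correlations of rows $i$ and $j$. Write
$$C_t(i)=\{j:\hat\rho(i,j)\ge t\},\qquad
\nu_t(i)=\{j:\rho(i,j)\ge t\},\qquad
\ave(A)=\frac1{|A|}\sum_{j\in A}T_j .$$
Fix a floor $\Delta<1$ and a cap $K\ge1$, where $K$ may depend on $m$. Call a
neighborhood $C_t(i)$ or $\nu_t(i)$ {\em admissible} if $\Delta<t\le1$ and it
has at most $K$ members. The correlation-shared statistic is
$$U_i=\max\{\ave(C_t(i)):\ C_t(i)\ \hbox{admissible}\},$$
with $\max\emptyset=-\infty$. The choice $\Delta=0$, $K=m$ gives the statistic in
TW's non-null calculations. Fixed $K$ and $\Delta>0$ give their two
modifications of it, and $\Delta<-1$ removes the floor.

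\section{Asymptotic Analysis}

Throughout, ``eventually'' means almost surely for all large $m$. The growth
condition is that of TW.

\medskip\noindent
{\sf Assumption (A1):} $n>C\log m$ for all large $m$, where $C$ is a
sufficiently large constant.

\medskip\noindent
{\sf LEMMA 1.} Let $0<\epsilon\le1$ and assume (A1) with $C\ge100/\epsilon^2$.
Then eventually, for all $i$ and $j$,
\begin{equation}\label{good}
|\hat\rho(i,j)-\rho(i,j)|\le\epsilon,\qquad
|T_i-\beta_i|\le\sigma\epsilon,\qquad
C_1(i)\subset\nu_1(i).
\end{equation}

\medskip\noindent
{\sf PROOF of Lemma 1.} Put $d=n-1$. Express the centered row $i$ in an
orthonormal basis of the vectors with sum zero, and divide by $\sigma\sqrt d$.
This gives $x_i\in\mathbb R^d$ with
$\hat\rho(i,j)=\langle x_i,x_j\rangle/(\|x_i\|\|x_j\|)$, and
$\|x_i\pm x_j\|^2$ is distributed as $(2\pm2\rho(i,j))\chi^2_d/d$.

For $|\lambda|\le1/4$ we have
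$\mathbb E e^{\lambda(\chi_1^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}$.
Markov's inequality with $\lambda=\pm\epsilon/8$ gives
$\mathbb P(|\chi_d^2/d-1|>\epsilon/2)\le2e^{-d\epsilon^2/32}$. Also
$\mathbb P(|T_i-\beta_i|>\sigma\epsilon)\le2e^{-n\epsilon^2/2}$. Summed over all
pairs and genes, these probabilities are $O(m^{-9/8})$. By the Borel--Cantelli
Lemma, eventually the second claim holds and every $\|x_i\pm x_j\|^2$ has
relative error at most $\epsilon/2$.

Taking $i=j$ shows that each $\|x_i\|^2$, and hence each $\|x_i\|\|x_j\|$, is
within $\epsilon/2$ of 1. The identity
$4\langle x_i,x_j\rangle=\|x_i+x_j\|^2-\|x_i-x_j\|^2$ shows that
$\langle x_i,x_j\rangle$ is within $\epsilon/2$ of $\rho(i,j)$. The first claim
follows, because
$$|\hat\rho(i,j)-\langle x_i,x_j\rangle|
=|\hat\rho(i,j)|\,\bigl|1-\|x_i\|\|x_j\|\bigr|\le\epsilon/2 .$$
Finally, if $\rho(i,j)<1$, then $x_j$ either equals $-x_i$ or has a density given
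$x_i$. Once $d\ge2$, it is almost surely not a positive multiple of $x_i$.
$\blacksquare$

\subsection{The Oracle Statistic}

The oracle uses the true neighborhoods:
$$\kappa_i=\max\{\ave(\nu_t(i)):\ \nu_t(i)\ \hbox{admissible}\}.$$
Fix gene 1, and write $C_t=C_t(1)$ and $\nu_t=\nu_t(1)$. The next lemma is
deterministic.

\medskip\noindent
{\sf LEMMA 2.} Suppose that (\ref{good}) holds and that $\nu_t$ is admissible.
Let
$$r=|\nu_t|,\qquad h=|\{j:\ t\le\rho(1,j)<t+2\epsilon\}|,\qquad
R=\max_{j,k\in\nu_t}(T_j-T_k).$$
Then
\begin{equation}\label{key}
U_1\ \ge\ \ave(\nu_t)-\frac hr\,R .
\end{equation}

\medskip\noindent
{\sf PROOF of Lemma 2.} Let $B=C_{\min(t+\epsilon,1)}$, which contains gene 1.
By (\ref{good}), $\nu_{t+2\epsilon}\subset B\subset\nu_t$. The threshold of $B$
is at least $t$ and its size is at most $r$, so $B$ is admissible and
$U_1\ge\ave(B)$. The set $D=\nu_t\setminus B$ has at most $h$ members. If it is
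empty we are done, and otherwise
$$\ave(\nu_t)-\ave(B)=\frac{|D|}r\bigl(\ave(D)-\ave(B)\bigr)\le\frac hr\,R.
\qquad\blacksquare$$

\subsection{Comparing $U_i$ with the Oracle}

We now state the three settings of TW. The sets, functions and constants in them
do not depend on $m$.

\medskip\noindent
{\sf Assumption (S), step profile:} The correlations $\rho(1,j)$ all lie in a
finite set $F$.

\medskip\noindent
{\sf Assumption (C), continuous profile:} $\rho(1,j)=f(j/m)$ for $j\ge2$ and
$\beta_j=g(j/m)$ for all $j$. Here $f:[0,1]\to[0,1]$ is continuous and strictly
decreasing with $f(0)=1$, and $g$ is continuous on $[0,1]$.

\medskip\noindent
{\sf Assumption (N), null genes:} There is $\Delta_0<\Delta$ such that
$\rho(i,j)\le\Delta_0$ whenever $i$ is null and $j\ne i$.

\medskip
TW's Assumption (A2) gives (N) with $\Delta_0=0$ and any $\Delta>0$. Their
relaxed setting, in which null genes have small correlations below $\Delta$, is
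the case $\Delta_0>0$. We do not need their lower bound on the correlations
among non-null genes. Nor do we need $s^{-1}\int_0^sg$ to have a maximizer
$s_*>0$.

\medskip\noindent
{\sf THEOREM.} Assume (A1). For every cap $K$ the following hold.
\begin{enumerate}
\item[(a)] Under (S), eventually $U_1\ge\kappa_1$.
\item[(b)] Under (C), for each $\gamma>0$, eventually $U_1\ge\kappa_1-\gamma$.
Here the required $C$ depends on $\gamma$. In particular,
$U_1\ge\kappa_1-o(1)$ almost surely if $n/\log m\to\infty$.
\item[(c)] Under (N), eventually $U_i=\kappa_i=T_i$ for all null genes $i$, and
no null gene belongs to an admissible neighborhood of another gene.
\end{enumerate}

\medskip\noindent
{\sf PROOF of the Theorem.} In each part we choose $\epsilon\in(0,1]$, take
$C\ge100/\epsilon^2$, and work on the event (\ref{good}). We may assume in (a)
and (b) that $\kappa_1>-\infty$.

(a) Let $3\epsilon$ be at most the smallest gap in $F\cup\{\Delta\}$. The
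oracle's maximizing neighborhood is $\nu_a$ for some $a\in F$ with $a>\Delta$.
Put $t=a-2\epsilon$. Then $t>\Delta$, $\nu_t=\nu_a$ and $h=0$, so (\ref{key})
gives $U_1\ge\kappa_1$.

(b) Put $\eta=\gamma/4$. By uniform continuity of $g$ and $f^{-1}$, choose
$s>0$ and then $\epsilon\le\eta/\sigma$ so that
$$|u-v|\le s\ \Rightarrow\ |g(u)-g(v)|\le\eta,\qquad\quad
|f(u)-f(v)|\le2\epsilon\ \Rightarrow\ |u-v|\le s/2 .$$
Let $\nu_t=\{1,\ldots,r\}$ be the oracle's maximizing neighborhood. The second
implication gives $h\le sm/2+1\le sm$ once $m\ge2/s$. The interval $[0,r/m]$
splits into at most $1+r/(sm)$ pieces of length at most $s$, so the first
implication gives $R\le\eta(1+r/(sm))+2\sigma\epsilon$. Since also $h\le r$,
inequality (\ref{key}) yields
$$\kappa_1-U_1\ \le\ \frac hr\Bigl(3\eta+\frac{\eta r}{sm}\Bigr)
\ \le\ 3\eta+\eta=\gamma .$$

(c) Take $\epsilon\le\Delta-\Delta_0$. If $i$ is null and $j\ne i$, then both
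$\rho(i,j)$ and $\hat\rho(i,j)$ are at most $\Delta$. So for $\Delta<t\le1$ we
have $C_t(i)=\nu_t(i)=\{i\}$, and $i$ lies in neither $C_t(j)$ nor $\nu_t(j)$.
$\blacksquare$

\medskip
The consequence for power is immediate. Under (N), sharing eventually leaves
every null score unchanged. A non-null gene with no perfectly correlated partner
has $U_i\ge T_i$, by taking $t=1$. Under (S) or (C) it also attains the average
over every admissible true neighborhood, exactly or up to $\gamma$. TW's
further calculation of noncentrality parameters is offered by them as a
heuristic, and is not part of the theorem.

\section{Other issues}

Our statement makes three conventions explicit. The null result uses a positive
floor, the constant $C$ in (b) depends on the tolerance, and the cap applies to
both statistics. The result is false without any one of them.

\medskip\noindent
{\bf The floor.} TW's null argument considers only thresholds above a fixed
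positive number, and this restriction is necessary. Take $\Delta=0$ and
$K\ge2$. Suppose that gene 1 is null and independent of the others, and that no
two genes are perfectly correlated. The gene $J\ne1$ maximizing $\hat\rho(1,J)$
is almost surely unique, and $\hat\rho(1,J)>0$ with probability at least $1/2$.
Row means are independent of sample correlations, so given the latter,
$T_J>T_1$ with probability at least $1/2$. Hence
$\mathbb P(U_1>T_1=\kappa_1)\ge1/4$ for all large $m$.

\medskip\noindent
{\bf The constant $C$.} In the proof of their Lemma 1, TW choose $C$ after the
tolerance, as we do. No single $C$ gives an almost sure $o(1)$ in (b). To see
this, fix $C$, take $n=\lfloor C\log m\rfloor+1$, $\Delta=0$ and $K=m$, and draw
the data independently for different $m$. Let $u_1=0$, $u_j=j/m$ for $j\ge2$,
and
$$X_{jk}=g(j/m)+\frac{2Y_k+(-1)^ju_jZ_k}{\sqrt{4+u_j^2}},\qquad
g(u)=2+2u-3u^2,$$
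where the $Y_k$ and $Z_k$ are independent standard normals. All genes are
non-null, all correlations are at least $3/5$, and (C) holds with
$f(u)=2/\sqrt{4+u^2}$. The running mean
$\bar g(s)=s^{-1}\int_0^sg=9/4-(s-1/2)^2$ peaks at $s_*=1/2$.

Let $p$ be the least squares slope of $Z$ on $Y$. The cotangent of the angle
between the centered rows 1 and $j\ge2$ is $2/u_j+(-1)^jp$, times a positive
factor that does not depend on $j$. So when $p>0$, a sample neighborhood
consists of the even genes with $u_j\le a$ and the odd genes with $u_j\le b$,
where $0\le b\le a\le1$, and $b=a/(1+pa)$ if $a<1$.

Put $\theta=(2C)^{-1/2}$ and
$E_m=\{\theta\le p\le2\theta,\ |\bar Y|+|\bar Z|\le n^{-1/2}\}$. The slope $p$
is independent of $(\bar Y,\bar Z)$. It is a scaled Student variable with
density $c_n(1+x^2)^{-n/2}$, where $c_n\ge1/\pi$. Thus $\mathbb P(E_m)$ is at
least a constant times $e^{-2\theta^2n}$, and hence at least a constant times
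$1/m$. By the second Borel--Cantelli Lemma, $E_m$ occurs infinitely often.

Along these $m$ we have $\max_j|T_j-\beta_j|\to0$, so $\kappa_1\to9/4$. Pass to
a subsequence on which $p$ and the maximizing pair $(a,b)$ converge, and use the
same letters for the limits. If $a=0$, then $U_1\to2$. Otherwise
$$U_1\to\frac{a\bar g(a)+b\bar g(b)}{a+b}<\frac94,$$
because $a=1/2$ forces $0<b<1/2$. Therefore $\limsup(\kappa_1-U_1)>0$ almost
surely.

\medskip\noindent
{\bf The cap.} In the same example, a sample neighborhood with at most $K$
members contains only indices $j\le2K$. For fixed $K$, then, $U_1\to2$ in
probability, while the uncapped oracle tends to $9/4$. So the cap cannot be
imposed on $U_1$ alone.

\medskip\noindent
{\bf What holds for a fixed $C$.} Assume (C), and fix any $C>0$ and $\gamma>0$.
For $j\le sm$, the normal variable $T_j-T_1$ has variance at most
$2\sigma^2(1-f(s))/n$, and its mean is at most $\gamma/2$ if $s$ is small. For
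small enough $s$, the normal tail bound gives
$\mathbb P(T_j-T_1>\gamma)\le m^{-3}$. So eventually every $\nu_t$ with at most
$sm$ members has $\ave(\nu_t)\le T_1+\gamma\le U_1+\gamma$. If $K$ is fixed, or
just $o(m)$, it follows that $U_1\ge\kappa_1-o(1)$ almost surely for every $C$.

If $K=m$, the same conclusion holds in probability. It remains to treat
$|\nu_t|>sm$, and here we compare $\nu_t$ with $C_t$, as TW do. A gene in their
symmetric difference has $|\rho(1,j)-t|\le\epsilon$ or
$|\hat\rho(1,j)-\rho(1,j)|>\epsilon$. Genes of the first kind form a fraction of
all genes that is small with $\epsilon$, uniformly in $t$. By the proof of
Lemma 1, the expected fraction of the second kind is at most
$8e^{-(n-1)\epsilon^2/32}$, which tends to zero. Since $\max_j|T_j|$ is bounded
in probability, $\ave(\nu_t)-\ave(C_t)\to0$ in probability, uniformly over
these $t$.

\begin{thebibliography}{9}

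\bibitem{BL} Bickel, P. J. and Levina, E. (2008). Regularized estimation of
large covariance matrices. {\em Annals of Statistics} {\bf 36}, 199--227.

\bibitem{H} Hotelling, H. (1953). New light on the correlation coefficient and
its transforms. {\em Journal of the Royal Statistical Society B} {\bf 15},
193--232.

\bibitem{KB} Kalisch, M. and B\"uhlmann, P. (2005). Estimating high-dimensional
directed acyclic graphs with the PC-algorithm. arXiv:math/0510436.

\bibitem{L} Lai, Y. (2008). Genome-wide co-expression based prediction of
differential expression. {\em Bioinformatics} {\bf 24}, 666--674.

\bibitem{TW} Tibshirani, R. and Wasserman, L. (2006). Correlation-sharing for
detection of differential gene expression. arXiv:math/0608061.

\bibitem{ZS} Zuber, V. and Strimmer, K. (2009). Gene ranking and biomarker
discovery under correlation. arXiv:0902.0751.

\end{thebibliography}

\end{document}
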